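# The Worst-Case Order of Generalized Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a voting rule is the number of scores needed to write it as a Generalized Scoring Rule (GSR). Haghtalab states that every $t$-consistent GSR on $m$ alternatives has order at most $\binom{mt}{2}+1$. We show that this fails for all $m\ge 3$ and $t\ge 1$. The largest possible order is $(\frac14+o(1))\,m^2t^2\,m!$ as $m\to\infty$, uniformly in $t$. The factor $m!$ comes from tie-breaking, and for $t=1$ it is already needed for a consistent refinement of the Borda rule. If the profiles on finitely many hyperplanes may be ignored, Haghtalab's bound holds, and we prove that it is optimal up to a constant factor. Approximation does not help either. For some $t$-consistent rule and some distribution on untied profiles with polynomially many voters, every GSR with $o(m^2t^2)$ scores has error at least $\frac12-o(1)$ as $mt\to\infty$.

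## 1 Introduction

Suppose that a designer wants to hand a voting rule to someone else in compact form. The format of *Generalized Scoring Rules* (Xia and Conitzer, 2008) suits this purpose. Each ballot contributes to $d$ running totals, and the winner is read from the sorted order of the totals. The least $d$ that works is the *order* of the rule. Suppose also that the rule is *$t$-consistent*: profiles fall into $t$ classes, and merging two profiles with the same class and winner preserves both. *How many totals might the designer need?*

Xia and Conitzer (2009) showed that $O(m^2t^2m!)$ totals suffice for $m$ alternatives. In her study of the learnability of GSRs, Haghtalab (Theorem 5) gives the much smaller bound $\binom{mt}{2}+1$. Her proof assumes that any two of the convex regions of the rule can be separated by one linear function, nonnegative on the first and negative on the second. However, two regions can share a boundary and divide it between them. This leaves two questions. *Is the factor $m!$ necessary?* And *if boundaries are ignored, can the quadratic bound be lowered?*

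**Our Model:** We consider anonymous rules that return a single winner. We ask a GSR to match the rule in one of three senses: on every profile, outside finitely many hyperplanes, or with high probability under a distribution. We call the least dimension in the second sense the *essential order*.

Let $m\ge3$, $t\ge1$ and $E=\binom m2t^2$. We prove one result for each sense.

- The largest order of a $t$-consistent rule is more than $\frac12E(m!-3)$ and at most $\lceil E/2\rceil\, m!+1$ (Theorems 1 and 2). It always exceeds $\binom{mt}2+1$. For $t=1$, the lower bound holds for consistent refinements of plurality and Borda (Theorem 3).
- The largest essential order is more than $(mt-1)^2/16$ and at most $E+1$. If $t\le(m-1)!$, it is at least $E/2+1$ (Theorem 4).
- If $mt\ge5$, there are a $t$-consistent rule and a distribution under which every GSR of dimension $d$ has error at least $\frac12-O\big(\frac{d}{m^2t^2}+\frac1{mt}\big)$. The profiles have $(mt)^{O(1)}$ voters, and no single voter can change their winner (Theorem 5).

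Section 2 reviews earlier work, and Section 3 gives definitions and two lemmas. Section 4 treats exact representation. Section 5 treats the essential order and approximation.

## 2 Related Work

Xia and Conitzer (2009) characterized GSRs by anonymity and finite local consistency, and Mossel, Procaccia, and Rácz (2013) described them through hyperplanes. The bound of Xia and Conitzer, as quoted by Haghtalab, is $\binom m2\binom t2m!+1$. We know of no earlier matching lower bound. Our results show that this expression is asymptotically correct when $m$ and $t$ both grow. For small $t$ it needs $t^2/2$ in place of $\binom t2$, since it lies below our lower bound whenever $t\le m!/3$.

Iterated, or lexicographic, separation of convex cones is classical (Hausner and Wendel, 1952). It underlies the composite scoring rules of Young (1975). Our upper bound combines it with the classical fact that two complete flags of subspaces have a common basis. Glaudo, Kravitz, and Lowen (2025) determine how many vectors are needed to generate any given number of flags. Their lower bound does not yield ours, because $d$ scores supply $\binom d2$ differences, and because our flags must fit together into one voting rule.

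Our constructions borrow several geometric ideas. Pairwise adjacent cells come from the neighborliness of cyclic polytopes (Gale, 1963). León and Ziegler (2015) describe partitions into open convex cells by sources of tournaments, and we use such a description on the boundaries as well. The use of two crossing families in three dimensions to force quadratic complexity goes back to Chazelle (1984). The slope count in Theorem 4 is the familiar one for planar direction networks (Whiteley, 1996).

## 3 Preliminaries

### Profiles and Cells

Throughout, $m\ge3$, $t\ge1$, and
$$N=m!,\qquad n=mt,\qquad E=\binom m2t^2 .$$
A *profile* is a nonzero vector $p\in\mathbb N^N$ that counts the voters with each ranking. A *form* is a real linear function on $\mathbb R^N$. We write $|p|$ for the form $\sum_ip_i$, $e_i$ for the unit vectors, and $\Delta=\{p\in\mathbb R^N_{\ge0}:|p|=1\}$.

Intersecting the $t$ classes of a rule with its $m$ winning regions gives the following equivalent definition of $t$-consistency.

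**Definition 1.** *A rule is $t$-consistent if the profiles can be partitioned into $n$ possibly empty* cells, *each closed under addition and labelled by an alternative, so that every label is used $t$ times and the rule elects the label of the cell containing the profile.*

Two cells are *opposed* if their labels differ, so there are $E$ opposed pairs. A cell contains all positive integer multiples of its members. We may therefore evaluate the rule at any nonzero vector of $\mathbb Q_{\ge0}^N$.

### Order and Essential Order

**Definition 2.** *A GSR of dimension $d$ is a rule whose winner depends only on the weak order of $f_1(p),\dots,f_d(p)$, for some forms $f_1,\dots,f_d$. The* order *of a rule $r$ is the least dimension of a GSR equal to $r$. Its* essential order *is the least dimension of a GSR that agrees with $r$ outside a finite union of linear hyperplanes.*

We call the forms $f_i-f_j$ the *differences* of the GSR. Two profiles can have different winners only if some difference has different signs at them, where signs lie in $\{-,0,+\}$.

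### Two Lemmas

The first lemma shows that a boundary of the rule must appear among the differences, even if that boundary lies inside a proper subspace.

**Lemma 1.** *Let $r$ be $t$-consistent. Let $Z'$ be a rational subspace, $h$ a rational form that is not identically zero on $Z'$, and $Z=Z'\cap\ker h$. Let $q\in Z$ have positive coordinates. Suppose that, at the rational points of $Z'$ near $q$, the rule elects one alternative where $h>0$ and another where $h<0$. Then every GSR equal to $r$ has a difference that vanishes on $Z$ but not on $Z'$. If $Z'=\mathbb R^N$, it suffices that the GSR agrees with $r$ outside finitely many hyperplanes.*

*Proof.* Let $\mathcal H$ consist of the differences, together with forms defining the exceptional hyperplanes if there are any. Choose a rational $p\in Z$ near $q$ at which every member of $\mathcal H$ that does not vanish on all of $Z$ is nonzero. Choose a rational $v\in Z'$ with $h(v)>0$.

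For small rational $\delta>0$, those members have the same nonzero sign at $p+\delta v$ and $p-\delta v$. When $Z'=\mathbb R^N$, the only hyperplane containing $Z$ is $Z$ itself, so neither point is exceptional. Thus the GSR elects different winners at the two points, and some difference has different signs at them. This difference vanishes on $Z$ and does not vanish on $Z'$. □

The second lemma lets us count parameters while keeping our rules rational.

**Lemma 2.** *Let $U\subseteq\mathbb R^s$ be open and nonempty. Consider finitely many maps into $\mathbb R^s$, each given by rational functions of fewer than $s$ real variables. Some point of $U\cap\mathbb Q^s$ lies in none of their images.*

*Proof.* Any $s$ rational functions of fewer than $s$ variables are algebraically dependent. So each image lies in the zero set of a nonzero polynomial. The product of these polynomials cannot vanish on a dense subset of $U$. □

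## 4 The Order of $t$-Consistent Rules

We first prove the upper bound with the right constant. We then build rules that match it.

### Upper Bound

The *lexicographic sign* of a sequence of numbers is the sign of its first nonzero entry.

**Lemma 3.** *For any two distinct cells $S$ and $S'$, there is a basis $h_1,\dots,h_N$ of the space of forms such that $(h_1(p),\dots,h_N(p))$ is lexicographically positive on $S$ and negative on $S'$.*

*Proof.* Let $T=S\cup(-S')$. If $0$ were a convex combination of points of $T$, it would be one with rational weights. Clearing denominators would make a sum of members of $S$ equal to a sum of members of $S'$. Neither sum could be empty, since profiles are nonnegative and nonzero. This contradicts $S\cap S'=\emptyset$.

Hence $0\notin\operatorname{conv}T$, and some nonzero form $h_1$ is nonnegative on $T$. Repeat the argument inside $\ker h_1$ with $T\cap\ker h_1$, taking any nonzero form on this subspace if that set is empty. Extend each form found to $\mathbb R^N$. After $N$ steps we have the required basis. □

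**Theorem 1.** *Every $t$-consistent rule has order at most $N\lceil E/2\rceil+1$.*

*Proof.* Apply Lemma 3 to each opposed pair, and form the flag $F_k=\operatorname{span}(h_1,\dots,h_k)$, $0\le k\le N$. If $g_k\in F_k\setminus F_{k-1}$, then $g_k$ is a fixed nonzero multiple of $h_k$ on the subspace where $h_1,\dots,h_{k-1}$ vanish. So the signs of any such $g_1,\dots,g_N$ determine the lexicographic sign of $(h_1,\dots,h_N)$.

For any two complete flags $F$ and $F'$ in an $N$-dimensional space, there is a basis that meets $F_k\setminus F_{k-1}$ and $F'_k\setminus F'_{k-1}$ for all $k$ (see Glaudo, Kravitz, and Lowen, 2025, Theorem 2.1). Group the $E$ flags in twos, with at most one left over, and take such a basis for each group. Use these $N\lceil E/2\rceil$ forms and the zero form as scores.

The weak order of the scores determines all $E$ lexicographic signs. Profiles with different winners lie in opposed cells, so they differ in one of these signs. Thus the weak order determines the winner. □

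### Lower Bound

We start with $n$ scores and select an index of highest score. Each pair of indices then receives its own sequence of tie-breakers. These sequences must vary independently, yet never create a cycle when three indices tie. The next lemma gives a sufficient condition for this.

**Lemma 4.** *Label the indices in $[n]$ by alternatives, using each label $t$ times. Let $s_a$ $(a\in[n])$ and $u_{ab}=-u_{ba}$ $(a\ne b)$ be rational forms with the following properties.*

1. *For all $a<b$, the forms $s_a-s_b$ and $u_{ab}$ are linearly independent. Moreover, there is a rational $q_{ab}\in\Delta$ with positive coordinates at which $u_{ab}=0$ and $s_a=s_b>s_c$ for all other $c$.*
2. *If distinct indices $a,b,c$ all have the highest score at $p\in\Delta$, then $u_{ab}(p),u_{bc}(p),u_{ca}(p)$ include both a positive and a negative number.*

*Then some $t$-consistent rule always elects the label of an index of highest score and has order at least*
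$$1+\frac EN\binom{N-1}2 .$$

*Proof.* **The tie-breakers.** Fix $a<b$. Extend $w_1=s_a-s_b$ and $w_2=u_{ab}$ to a rational basis $w_1,\dots,w_{N-1}$ of the forms that vanish at $q_{ab}$, and let $w_N(p)=|p|$. Define
$$h_1=w_1,\qquad h_k=w_k+\sum_{j=k+1}^N\theta_{kj}w_j\quad(2\le k\le N-1),\qquad h_N=w_N .$$
These forms are a basis, and they involve $\binom{N-1}2$ parameters. We write $h^{ab}_k$ when the pair matters, and put $h_k^{ba}=-h_k^{ab}$. Set the parameters to zero when $a$ and $b$ have the same label. The remaining parameters form a vector $\theta$ with $E\binom{N-1}2$ coordinates.

Let $q_{ab}(\theta)$ be the solution of $h_1=\dots=h_{N-1}=0$ and $h_N=1$. It is continuous in $\theta$, and $q_{ab}(0)=q_{ab}$. There is an open neighborhood $U$ of $0$ on which the following hold.

- Each $q_{ab}(\theta)$ has positive coordinates, and exactly $a$ and $b$ have the highest score there.
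- Property 2 holds with $h_2^{ab}$ in place of $u_{ab}$.

For the second claim, note that the points of $\Delta$ at which three given indices have the highest score form a compact set. The strict inequalities in property 2 therefore hold with a uniform margin.

**The rule.** Fix a rational $\theta\in U$. Say that $a$ *beats* $b$ at a profile $p$ if $(h_1^{ab}(p),\dots,h_N^{ab}(p))$ is lexicographically positive. This defines a tournament on $[n]$, in which every index of highest score beats every index of lower score.

A cycle $a\to b\to c\to a$ among indices of highest score would require $h_2^{ab}(p),h_2^{bc}(p),h_2^{ca}(p)\ge0$, which we have excluded. So the tournament is transitive on these indices, and exactly one index beats all others.

Let $S_a$ be the set of profiles at which this index is $a$. Sums of lexicographically positive vectors are lexicographically positive, so $S_a$ is closed under addition. The cells $S_a$ define a $t$-consistent rule $r_\theta$.

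**Recovering the parameters.** Suppose that $f_1,\dots,f_d$ represent $r_\theta$. Subtracting $f_d$ from every score, we may assume $f_d=0$. The scores then have $N(d-1)$ free coefficients.

Fix an opposed pair $a<b$ and $1\le k\le N-1$. Near $q_{ab}(\theta)$, both $a$ and $b$ beat every other index. On the subspace $Z'=\{h_1=\dots=h_{k-1}=0\}$, the sign of $h_k$ decides between them whenever it is nonzero. Lemma 1 gives a difference
$$g_k\in\operatorname{span}(h_1,\dots,h_k)\setminus\operatorname{span}(h_1,\dots,h_{k-1}).$$

Let $G$ and $H$ be the matrices whose rows express $g_1,\dots,g_{N-1}$ and $h_1,\dots,h_{N-1}$ in the basis $w$. Then $G=LH$ for an invertible lower triangular matrix $L$. The matrix $H$ has ones on its diagonal and zeros below it. Writing $G[I;J]$ for the submatrix with rows $I$ and columns $J$, we obtain
$$\theta_{kj}=\frac{\det G[1,\dots,k;\ 1,\dots,k-1,j]}{\det G[1,\dots,k;\ 1,\dots,k]}\qquad(2\le k<j\le N),$$
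and the denominator is nonzero.

Once we specify which difference serves as $g_k$ for each opposed pair and each $k$, this formula expresses all of $\theta$ as a rational function of $N(d-1)$ variables. There are only finitely many specifications with $N(d-1)<E\binom{N-1}2$. By Lemma 2, some rational $\theta\in U$ arises from none of them. The rule $r_\theta$ has the claimed order. □

**Theorem 2.** *For all $m\ge3$ and $t\ge1$, some $t$-consistent rule has order at least*
$$1+\frac E2\Big(N-3+\frac2N\Big).$$

*Proof.* The displayed number is the bound of Lemma 4, so it suffices to supply the forms.

The polynomials $-z^4+x_3z^3+x_2z^2+x_1z$ form a three-dimensional affine space. It contains
$$Q_{ab}(z)=a^2b^2-(z-a)^2(z-b)^2\qquad(1\le a<b\le n).$$
Since $N\ge4$, we can choose rational points $\pi^1,\dots,\pi^N$ of this space whose convex hull has every $Q_{ab}$ in its interior. For $p\in\mathbb R^N$ let $\pi_p=\sum_ip_i\pi^i$, and define
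$$s_a(p)=\pi_p(a),\qquad u_{ab}(p)=\pi_p'(a)-\pi_p'(b).$$

For property 1, take a rational $q_{ab}\in\Delta$ with positive coordinates and $\pi_{q_{ab}}=Q_{ab}$. This polynomial is maximized exactly at $a$ and $b$, and its derivative vanishes at both. The $\pi^i$ affinely span their space, so $z$ and $z^2$ both occur as $\pi_p$ for suitable $p\in\mathbb R^N$. At these two vectors, $(s_a-s_b,u_{ab})$ equals $(a-b,0)$ and $(a^2-b^2,2(a-b))$. Hence the two forms are independent.

For property 2, suppose that $a<b<c$ have equal scores at $p\in\Delta$. Then $\pi_p-\pi_p(a)$ has degree four and vanishes at $a$, $b$ and $c$. Suppose that its derivative has the same value at all three points. If the value is zero, there are three double roots. If it is nonzero, there is a further root in each of $(a,b)$ and $(b,c)$. Both are impossible. So $u_{ab}(p),u_{bc}(p),u_{ca}(p)$ are not all zero. As they sum to zero, one is positive and one is negative. □

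**Corollary 1.** *The largest order of a $t$-consistent rule is $(\frac14+o(1))m^2t^2m!$ as $m\to\infty$, uniformly in $t$. It exceeds $\binom{mt}2+1$ for all $m\ge3$ and $t\ge1$.*

*Proof.* Both bounds equal $\frac12EN\,(1+O(1/N+1/E))$. Also $\frac12(N-3+\frac2N)\ge\frac53$ for $N\ge6$, while $\binom{mt}2<\frac12m^2t^2\le\frac32E$. □

### Refinements of Common Voting Rules

A *refinement* of a positional scoring rule always elects an alternative of highest score. The next result covers plurality and Borda.

**Theorem 3.** *Every positional scoring rule with rational scores $\beta_1\ge\dots\ge\beta_m$ and $\beta_1>\beta_3$ has a $1$-consistent refinement of order greater than $\frac12\binom m2(m!-3)$.*

*Proof.* We apply Lemma 4 with $t=1$, taking $s_a$ to be the total score of $a$. For $a<b$, let $l$ be a ranking that begins with $a,b$, and let $l'$ be obtained from it by exchanging $a$ and $b$. Put
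$$u_{ab}(p)=(1-\varepsilon)|p|-p_l-p_{l'}.$$
On the segment between $e_l$ and $e_{l'}$, we have $s_a+s_b=\beta_1+\beta_2>2\beta_3\ge2s_c$ for every other $c$. So for small rational $\varepsilon>0$, the inequality $s_a+s_b>2s_c$ holds at every $p\in\Delta$ with $u_{ab}(p)\le0$. If $a<b<c$ tie, it follows that $u_{ab}>0$ and $u_{ca}=-u_{ac}<0$. This is property 2.

Let $q_{ab}$ put weight $(1-\varepsilon)/2$ on each of $l$ and $l'$, and spread the rest evenly over the other rankings. Then $u_{ab}(q_{ab})=0$, and symmetry gives $s_a=s_b>s_c$ there. Exchanging $a$ and $b$ in all ballots negates the nonzero form $s_a-s_b$ and fixes the nonzero form $u_{ab}$. So these forms are independent, which gives property 1. □

Every refinement of Borda is monotone and Pareto efficient. Adding these axioms to consistency therefore does not remove the factor $m!$.

## 5 Ignoring Ties

The rules of Section 4 are complicated only at ties. We now show that a quadratic number of scores remains necessary when ties are ignored, and even when errors are allowed.

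### The Essential Order

Given vectors $v$ and $v'$, the *slope* of a form $h$ with $h(v)\ne0$ is $h(v')/h(v)$. All slopes of the differences of a GSR are determined by the $2(d-1)$ numbers $(f_i-f_d)(v)$ and $(f_i-f_d)(v')$. We therefore look for rules with many boundaries whose slopes vary independently.

**The construction.** Assume $n\ge5$, and put
$$k=\lfloor n/4\rfloor,\qquad \ell=n-2k-1\ge2,\qquad W=k\ell=\big\lfloor (n-1)^2/8\big\rfloor .$$
We cut $k$ caps from the edges of a prism in $\mathbb R^3$ and slice the rest of the prism crosswise into $\ell$ pieces.

Use coordinates $(x,y,z)$, and let $\lambda_c(y)=2cy-c^2$. Define
$$K=\{z\ge\lambda_{2j+1}(y)\text{ for }0\le j\le k\},\qquad \psi_j=\lambda_{2j}(y)-z\quad(j\in[k]).$$
The identity $\lambda_{2j}(y)-\lambda_c(y)=(y-c)^2-(y-2j)^2$ has two consequences.

- On $K$ we have $\psi_j\le1-2|y-2j|$, so at most one $\psi_j$ is positive.
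- A point with $y=2j$ satisfies every inequality defining $K$ with slack at least $1-\psi_j$.

Cut the $x$-axis at $1,\dots,\ell-1$ into intervals $I_1,\dots,I_\ell$, assigning each cut point to the interval on its right. For $i\in[\ell]$ and $j\in[k]$, choose a rational number
$$\alpha_{ij}\in J_i=\Big(\frac{2i-\ell-1}{4\ell^2},\ \frac{2i-\ell}{4\ell^2}\Big).$$
Let $\phi_j$ be the continuous function with $\phi_j(0)=\frac14$ and slope $\alpha_{ij}$ on $I_i$. Its slopes increase, the first is negative, the last is positive, and all have absolute value below $1/(4\ell)$. So $\phi_j$ is convex and positive on $\mathbb R$, and it is less than $\frac12$ on $[0,\ell]$. Define
$$
\begin{aligned}
B_j&=K\cap\{\psi_j>\phi_j(x)\} &&(j\in[k]),\\
O_j&=\{z<\lambda_{2j+1}(y),\ z\ge\lambda_{2j'+1}(y)\text{ for }0\le j'<j\} &&(0\le j\le k),\\
A_i&=K\cap\{x\in I_i,\ \psi_j\le\phi_j(x)\text{ for all }j\} &&(i\in[\ell]).
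\end{aligned}
$$
These $n$ sets partition $\mathbb R^3$. All are convex: $B_j$ because $\phi_j$ is convex, and $A_i$ because every $\phi_j$ is affine on $I_i$.

List the sets in the displayed order and label them in consecutive blocks of $t$. No block contains both a $B_j$ and an $A_i$. For $m\ge4$ this follows from $k\ge t$, and for $m=3$ it follows from $k\le t\le2k+1$.

Place rankings $1,2,3$ at $(n^2,0,0)$, $(0,n^2,0)$, $(0,0,n^2)$, and all other rankings at the origin. The *position* of a profile is the average of its voters' points. Let $r_\alpha$ elect the label of the set containing the position. The position of a sum of two profiles lies between their positions, so $r_\alpha$ is $t$-consistent.

For $i-1<x<i$, consider the point
$$c_j(x)=\big(x,\ 2j,\ 4j^2-\phi_j(x)\big).$$
It is interior to $K$. Its coordinates are positive and sum to less than $n^2$, so it is the position of a vector with positive coordinates. Only $A_i$ and $B_j$ occur near it, and they are separated by a plane
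$$z+\alpha_{ij}x-4jy=\text{constant}.\tag{1}$$
For $v=e_3-e_4$ and $v'=e_1-e_4$, the corresponding form on $\mathbb R^N$ has slope $\alpha_{ij}$.

**Theorem 4.** *For all $m\ge3$ and $t\ge1$, the largest essential order of a $t$-consistent rule is at most $E+1$ and greater than $(mt-1)^2/16$. If $t\le(m-1)!$, it is at least $E/2+1$.*

*Proof.* The upper bound is Haghtalab's argument, restricted to opposed pairs. Take as scores the zero form and the first form $h_1$ of Lemma 3 for each opposed pair. Where none of these $E$ forms vanishes, their signs determine the winner.

The first lower bound is trivial for $n\le4$, so let $n\ge5$. Suppose that a GSR of dimension $d$ agrees with $r_\alpha$ outside finitely many hyperplanes. By Lemma 1 and (1), every $\alpha_{ij}$ is the slope of a difference. Thus $\alpha$ lies in the image of one of finitely many rational maps in $2(d-1)$ variables. By Lemma 2, some rational choice of $\alpha$ forces $2(d-1)\ge W$. Then $d>(n-1)^2/16$.

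For the last claim we have $n\le N$, and we use a different rule, with cells $0,\dots,n-1$. Choose rational numbers $\tau_1,\dots,\tau_{n-1}$ from pairwise disjoint open subintervals of $(\frac13,\frac12)$. Choose rational numbers $\rho_{ab}\in(0,1)$ for $1\le a<b<n$. Let $x_a(p)=p_a-\tau_a|p|$. At most two of these forms are positive at any profile.

Cell $0$ consists of the profiles at which none is positive. For $a\ge1$, cell $a$ is given by
$$x_a>0,\qquad x_a\ge\rho_{ab}x_b\ \ (b>a),\qquad x_c<\rho_{ca}x_a\ \ (1\le c<a).$$
These cells partition the profiles and are closed under addition. Label them using each alternative $t$ times.

Cells $0$ and $a$ are the only cells near a positive vector with $x_a=0$ and all other $x_c<0$. Such a vector is obtained by putting most of the remaining weight on ranking $N$. Cells $a$ and $b$ are the only cells near a positive vector with $x_a=\rho_{ab}x_b>0$. Such a vector exists because $\tau_a+\tau_b<1$. So Lemma 1 applies to every opposed pair.

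Take $v=e_1+\dots+e_{n-1}-(n-1)e_N$ and $v'=-e_N$. The form $x_a$ has slope $\tau_a$. The form $x_a-\rho_{ab}x_b$ has slope $\sigma=(\tau_a-\rho_{ab}\tau_b)/(1-\rho_{ab})$, and
$$\rho_{ab}=\frac{\sigma-\tau_a}{\sigma-\tau_b}.$$
Associate $\tau_a$ with the pair $\{0,a\}$ and $\rho_{ab}$ with $\{a,b\}$, and fix the parameters of the pairs that are not opposed. The other $E$ parameters range over an open set and are rational functions of slopes of differences. Lemma 2 gives a choice that forces $2(d-1)\ge E$. □

### Approximation and Learning

In the PAC model, the hypothesis only has to agree with the designer's rule on most profiles. The next theorem limits every learner that outputs a GSR of small dimension, whatever its sample size and running time.

**Theorem 5.** *Let $m\ge3$, $n=mt\ge5$ and $W=\lfloor(n-1)^2/8\rfloor$. There are a $t$-consistent rule $r$ and a distribution $\mu$ on profiles with $n^{O(1)}$ voters such that, for every $d$, every GSR of dimension $d$ disagrees with $r$ with $\mu$-probability at least*
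$$\frac12\Big(1-\frac1n\Big)\Big(1-\frac{3d}W\Big).$$
*At every profile in the support of $\mu$, changing one ballot leaves the winner under $r$ unchanged.*

*Proof.* We take $r=r_\alpha$ for a suitable $\alpha$, with $v=e_3-e_4$ and $v'=e_1-e_4$. Only $d\le W/3\le n^2/24$ needs attention. Put
$$R=n^{29},\qquad M=n^5,\qquad \gamma=\frac1{4\ell^2(R+1)},\qquad \eta=\frac{\gamma}{8(M+1)} .$$

**Choosing the rule.** Each $J_i$ contains exactly $R$ multiples of $\gamma$, which we call *grid values*. Choose the $\alpha_{ij}$ independently and uniformly from the grid values in $J_i$. A GSR *hits* a grid value $\xi$ if one of its differences has slope at distance less than $\gamma/2$ from $\xi$. Each difference accounts for at most one grid value, so a GSR hits at most $n^4$ of them.

The set of values hit is determined by the signs of $h(v)$ and $h(v')-(\xi\pm\gamma/2)h(v)$, over all differences $h$ and grid values $\xi$. These are $X\le\binom d2(2\ell R+1)$ linear functions of the $2d$ numbers $f_i(v),f_i(v')$. By the standard bound on the number of faces of a hyperplane arrangement, they have at most
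$$\sum_{i\le2d}2^i\binom Xi\le(2X+1)^{2d}\le(n^5R)^{2d}$$
sign patterns.

A fixed set of at most $n^4$ grid values contains $\alpha_{ij}$ for $3d$ or more pairs $(i,j)$ with probability at most
$$\binom W{3d}\Big(\frac{n^4}R\Big)^{3d}\le\Big(\frac{n^6}R\Big)^{3d}.$$
The union bound over all patterns and dimensions is at most $\sum_{d\ge1}(n^{28}/R)^d<1$. We may therefore fix $\alpha$ so that every GSR of dimension $d\le W/3$ hits $\alpha_{ij}$ for fewer than $3d$ pairs $(i,j)$.

**Choosing the distribution.** For $i\in[\ell]$, $j\in[k]$ and $s\in[M]$, define a *test pair* of points
$$c_j\Big(i-1+\frac s{M+1}\Big)\pm(0,0,\eta).$$
The upper point lies in $A_i$ and the lower point in $B_j$. All coordinates are multiples of $\eta$. Hence each point is the position of a profile on rankings $1,\dots,4$ with $2n^3/\eta=O(n^{39})$ voters. Let $\mu$ be uniform on these $2WM$ profiles.

Changing one ballot moves each coordinate by at most $\eta/(2n)$. This changes $\psi_j-\phi_j(x)$ by at most $(n+2)\eta/(2n)<\eta$. It changes the slack in each inequality of $K$ by at most $\eta$, and that slack is at least $\frac12-\eta$. It also keeps $x\in I_i$ and $|y-2j|<\frac12$. So the winner is unchanged.

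**Bounding the error.** Suppose that a GSR is correct on both profiles of a test pair. Then some difference $h$ has different signs at them. On profiles that use only rankings $1,\dots,4$, the ratio $h(p)/|p|$ is an affine function of the position. Its coefficients of $x$ and $z$ are $h(v')/n^2$ and $h(v)/n^2$. Thus $h(v)\ne0$, and the zero plane of this function meets the vertical segment between the two points.

Suppose that the same difference does this for two test pairs with the same $(i,j)$. Within the plane $y=2j$, its zero line is then within vertical distance $\eta$ of the line (1) at two values of $x$ that are at least $1/(M+1)$ apart. So its slope is within $2\eta(M+1)=\gamma/4$ of $\alpha_{ij}$, and the GSR hits $\alpha_{ij}$.

Consequently, for at least $W-3d$ choices of $(i,j)$, the GSR is correct on both profiles of at most $\binom d2\le M/n$ test pairs. It errs on at least one profile of each remaining test pair with that $(i,j)$. It therefore errs on at least $(W-3d)M(1-1/n)$ of the $2WM$ profiles. □

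The rule $r_\alpha$ is determined by the signs of $W+k+\ell$ forms, so dimension $W+n$ represents it exactly. The dimension in Theorem 5 is thus optimal up to a constant factor.

## 6 Conclusions

We determined the largest order of a $t$-consistent rule up to a factor that tends to one as $m$ grows. The factor $m!$ in the bound of Xia and Conitzer cannot be removed, even for consistent refinements of Borda. Haghtalab's quadratic bound is valid for the essential order. In that form it can be improved by at most a constant factor, even if the GSR only has to achieve a fixed error below $\frac12$.

We have not determined the leading constant of the essential order. For $t\le(m-1)!$ our bounds differ by a factor of less than two. Our constructions also treat the alternatives asymmetrically, and it remains open how the bounds change under neutrality.

## References

Chazelle, B. 1984. Convex partitions of polyhedra: A lower bound and worst-case optimal algorithm. *SIAM Journal on Computing* 13(3):488–507.

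Gale, D. 1963. Neighborly and cyclic polytopes. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 225–232.

Glaudo, F.; Kravitz, N.; and Lowen, C. 2025. Simultaneous generating sets for flags. arXiv:2502.09530.

Haghtalab, N. Learning generalized scoring rules. Manuscript, Carnegie Mellon University.

Hausner, M., and Wendel, J. G. 1952. Ordered vector spaces. *Proceedings of the American Mathematical Society* 3:977–982.

León, E., and Ziegler, G. M. 2015. Spaces of convex $n$-partitions. arXiv:1511.02904.

Mossel, E.; Procaccia, A. D.; and Rácz, M. Z. 2013. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research* 48:923–951.

Whiteley, W. 1996. Some matroids from discrete applied geometry. In *Matroid Theory*, Contemporary Mathematics 197, 171–311.

Xia, L., and Conitzer, V. 2008. Generalized scoring rules and the frequency of coalitional manipulability. In *Proceedings of the 9th ACM Conference on Electronic Commerce*, 109–118.

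Xia, L., and Conitzer, V. 2009. Finite local consistency characterizes generalized scoring rules. In *IJCAI*, 336–341.

Young, H. P. 1975. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28(4):824–838.
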